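# How accurately must the inner systems of the trace minimization method be solved?

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how a fixed relative tolerance $\gamma<1$ in the inner solves affects the trace minimization method. We assume exact arithmetic, a fixed shift, and an initial trace error that is small compared with the relevant eigenvalue gaps and the smallest shifted eigenvalue. Worst cases are taken over all corrections that pass the stopping test.

For the basic algorithm, with Galerkin inner solves and a residual test in the $B^{-1}$-norm, the exact-solve convergence factor $\rho$ becomes, in the worst case, exactly $(\rho^2+\gamma^2-\rho^2\gamma^2)^{1/2}$. For the Davidson-type algorithm with an energy-norm test, the worst-case number of steps per digit is of order $g^{-1/2}+\gamma^2/((1-\gamma^2)g)$, where $g$ is the relative gap. The order of the Lanczos rate is therefore guaranteed if and only if $\gamma=O(g^{1/4})$. If the unprojected inner systems are used and each inner residual is added to the next right-hand side, $\gamma=1/4$ suffices for every gap.

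*MSC:* 65F15

*Keywords:* Trace minimization; Davidson method; Inner–outer iteration; Stopping criterion

## 1. Introduction

Consider the computation of the smallest eigenvalues of

$$Ax=\lambda Bx, \tag{1.1}$$

where $A$ and $B$ are symmetric positive definite matrices of order $n$, and $A$ is too large to factor. The trace minimization method of Sameh and Wisniewski [17] improves a block of $s$ Ritz vectors by solving one linear *inner system* for each of them. With exact solves, the $i$th vector converges with the factor $\rho_i=\lambda_i/\lambda_{s+1}$.

Sameh and Tong [16] proved convergence to an invariant subspace when the conjugate gradient (CG) method only reduces each inner residual by a fixed factor $\gamma<1$. They also introduced a Davidson-type version with expanding subspaces. Their theorem gives no rate, and they left open how $\gamma$ should be chosen to retain the speed of the exact method [16, Section 3.3].

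The same question arises for every eigensolver that replaces a factorization by an iteration. Inexact inverse iteration is analyzed in [3,18]. Knyazev and Neymeyr [8] obtained the sharp factor $\gamma+(1-\gamma)\rho$ for a single vector when the inner error is measured in the energy norm.

Expanding subspaces are less well understood. Exact solves give the Lanczos method for $A^{-1}B$, which needs $O(g^{-1/2})$ steps per digit when the relative gap is $g$. Subspace acceleration for the preconditioned Davidson method is studied in [14]. Inexact solves, however, destroy the Krylov structure, and the inexact Lanczos process needs very accurate early solves [4]. In contrast, Lee and Stewart [10] and Jia and Li [5,6] found that methods whose right-hand sides are residuals behave like their exact versions at inner accuracies near $10^{-3}$. The analysis in [5,6] compares one inexact expansion with one exact expansion of the same subspace. To our knowledge, the tolerance needed to preserve the square root over a whole run has not been determined.

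We prove three results. Put $\tau=\gamma/\sqrt{1-\gamma^2}$.

1. For the basic algorithm under the residual rule (2.5), started with a trace error below $\lambda_{s+1}-\lambda_s$, the worst-case asymptotic factor $t_i$ of the $i$th column satisfies
$$1-t_i^2=(1-\gamma^2)(1-\rho_i^2). \tag{1.2}$$
It depends neither on the condition number of $A$ nor on the quality of the preconditioner.

2. For the Davidson-type algorithm under the energy rule (2.4) and the starting condition (4.1), the error in the sum of the first $p$ Ritz values is halved every
$$m=\left\lceil \frac{9}{\sqrt g}+\frac{34\,\tau^2}{g}\right\rceil \tag{1.3}$$
steps, where $g=1-\lambda_p/\lambda_{s+1}$. Both terms are necessary up to constants, so the critical tolerance is the *fourth* root of the gap. For $\gamma=10^{-3}$ the first term dominates whenever $g\ge10^{-10}$, which agrees with the experience reported in [5,6,10].

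3. A change of the right-hand side removes the second term at no cost in solves. For $p=s$, unprojected inner systems and any $\gamma\le1/4$, the same starting condition gives a factor $1/2$ per $\lceil16/\sqrt g\,\rceil$ steps.

Several ideas come from elsewhere. CG orthogonality was used by Notay [13] to relate inner and outer residuals. Our upper bounds follow the polynomial-free analysis of conjugate gradient methods due to Nemirovsky [11], and use a weak convexity property of the trace like that of Alimisis and Vandereycken [1]. Carrying an error forward is known in optimization as error feedback [19], and it was combined with acceleration for convex problems in [15]. For linear systems, inexact preconditioning is studied in [2,12], and Knyazev and Lashuk [7] showed that variable preconditioning can reduce CG to steepest descent. For convex minimization with relative gradient errors, acceleration is proved in [9] under a condition that corresponds to $\gamma=O(g^{1/2})$.

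Section 2 describes the inner systems and stopping rules. Sections 3–5 prove the three results in turn. Section 6 carries the last two over to residual tests and interior eigenvalues.

The eigenvalues are numbered in ascending order, with $B$-orthonormal eigenvectors $u_j$. We fix $s<n$ and write
$$U_p=[u_1,\dots,u_p],\qquad \delta_p=\lambda_{p+1}-\lambda_p,\qquad g_p=1-\lambda_p/\lambda_{s+1}.$$
We assume $\delta_s>0$. For a vector or matrix $Y$ we put $\|Y\|_M^2=\operatorname{tr}(Y^TMY)$. A fixed shift $\sigma<\lambda_1$ is covered by replacing $A$ with $A-\sigma B$.

## 2. The inner systems

Let $\mathcal V$ be a subspace of dimension at least $s$. Denote its $s$ smallest Ritz values by $\Theta=\operatorname{diag}(\theta_i)$, the $B$-orthonormal Ritz vectors by $X=[x_i]$, and the residuals by $R=[r_i]=AX-BX\Theta$. Then $v^TR=0$ for all $v\in\mathcal V$. The *trace error* is
$$f_p(\mathcal V)=\sum_{i\le p}(\theta_i-\lambda_i),\qquad p\le s.$$
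Its terms are nonnegative and do not increase when $\mathcal V$ is enlarged. If the $p$ columns of $Z$ lie in $\mathcal V$, the trace minimization principle [16, Theorem 2.1] gives

$$Z^TBZ\succeq I\quad\Longrightarrow\quad \theta_1+\dots+\theta_p\le\operatorname{tr}(Z^TAZ). \tag{2.1}$$

Let $\mathcal N=\{d:X^TBd=0\}$. The inner system of [16,17] defines $d_i^*\in\mathcal N$ by

$$v^TAd_i^*=v^Tr_i\qquad\text{for all }v\in\mathcal N. \tag{2.2}$$

With expanding subspaces one may also use the unprojected system

$$Ad_i^*=r_i, \tag{2.3}$$

as in the shift-and-invert residual Arnoldi method [10].

An approximation $d_i$, taken in $\mathcal N$ in the case of (2.2), satisfies the *energy rule* if

$$\|d_i-d_i^*\|_A\le\gamma\|d_i^*\|_A. \tag{2.4}$$

This is the error monitored in [16, Section 3.3]. An approximation $d_i\in\mathcal N$ satisfies the *residual rule* if its inner residual $v_i=r_i-(I-BXX^T)Ad_i$ obeys

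$$d_i^Tv_i=0,\qquad \|v_i\|_{B^{-1}}\le\gamma\|r_i\|_{B^{-1}}. \tag{2.5}$$

The first condition holds for every CG iterate started from zero, with any positive definite preconditioner on $\mathcal N$. For $B=I$ the second is the test of [16, Theorem 3.4]. In general, that test measures the Euclidean distance from $r_i-Ad_i$ to the range of $BX$, while (2.5) measures this distance in the $B^{-1}$-norm. So that test with tolerance $\gamma/\sqrt{\operatorname{cond}(B)}$ implies ours.

**Lemma 2.1.** *Let $X$ be any $B$-orthonormal $n\times p$ matrix, and let $f=\operatorname{tr}(X^TAX)-\sum_{j\le p}\lambda_j$. Put*
$$O=U_p^TBX,\quad E=X-U_pO,\quad N=\operatorname{diag}(\lambda_p-\lambda_j)_{j\le p},\quad M=E^T(A-\lambda_pB)E.$$
*Then $\|O\|_2\le1$, $M\succeq0$, and*

$$f=\operatorname{tr}\big(N(I-OO^T)\big)+\operatorname{tr}M\ \ge\ \delta_p\|E\|_B^2. \tag{2.6}$$

**Proof.** The columns of $E$ lie in the span of $u_{p+1},\dots,u_n$. Hence $O^TO+E^TBE=I$, $M\succeq\delta_pE^TBE$, and $X^TAX-\lambda_pI=M-O^TNO$. Take traces. □

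## 3. The basic algorithm

**Algorithm 1.** Trace minimization with a fixed tolerance.

Choose a subspace $\mathcal V_0$ of dimension $s$. For $k=0,1,\dots$, do

1. Form $X_k,\Theta_k,R_k$ from $\mathcal V_k$.
2. Find $\Delta_k=[d_1,\dots,d_s]$ whose columns satisfy (2.5).
3. Let $\mathcal V_{k+1}$ be the range of $X_k-\Delta_k$.

End for

**Theorem 3.1.** *Let $0\le\gamma<1$ and $f_s(\mathcal V_0)<\delta_s$. Then $\mathcal V_k$ converges to the range of $U_s$, and*

$$\limsup_{k\to\infty}\|r_{k,i}\|^{1/k}\le t_i=\sqrt{\rho_i^2+\gamma^2-\rho_i^2\gamma^2},\qquad 1\le i\le s. \tag{3.1}$$

*For every such $\gamma$ and all $0<\lambda_1<\dots<\lambda_{s+1}$, there are a pencil, a start and corrections satisfying (2.5) for which equality holds for all $i$.*

**Proof.** The algorithm is invariant under congruence, so let $B=I$.

*Convergence.* The matrix $Z=X-\Delta$ satisfies $Z^TZ=I+\Delta^T\Delta$, and (2.5) gives $d_i^Tr_i=d_i^TAd_i$. By (2.1) the trace falls by at least $\|\Delta_k\|_A^2$, so $\Delta_k\to0$. Since $\|Ad_i\|\ge(1-\gamma)\|r_i\|$, also $R_k\to0$. Every limit point of $\mathcal V_k$ is thus an invariant subspace with trace error below $\delta_s$. The range of $U_s$ is the only such subspace.

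In what follows, the symbols $O(\cdot)$ and $o(\cdot)$ refer to $f_s\to0$ for the given pencil. They are uniform over the admissible corrections.

*One column.* Fix an eigenvalue $\lambda\le\lambda_s$. Let $\mathcal I=\{i:\lambda_i=\lambda\}$, $a=\lambda_{s+1}$ and $\Pi=I-U_sU_s^T$. On the range of $\Pi$ define
$$H=A-\lambda I\succeq(a-\lambda)I,\qquad \phi(e)=\|He\|^2+\frac{\lambda^2}{a+\lambda}\,e^THe .$$
For $i\in\mathcal I$ we have

$$\phi(e)\le\|He\|^2/(1-\rho_i^2). \tag{3.2}$$

Put $e=\Pi x_i$, $d=\Pi d_i$ and $v=He-Ad$. The vectors $r_i,d_i,v_i$ are orthogonal to $X$, and $I-XX^T\to\Pi$. Also $\Pi r_i=(A-\theta_iI)e$ and $\|d_i\|\le\|r_i\|/\lambda_1$. It follows that $r_i,d_i,v_i$ are $O(\|e\|)$, and that they differ from $He,d,v$, respectively, by $o(\|e\|)$.

Since $H(e-d)=v+\lambda d$, rule (2.5) gives, up to terms $o(\|e\|^2)$,
$$\|H(e-d)\|^2=\|v\|^2+\lambda^2\|d\|^2\le\gamma^2\|He\|^2+\lambda^2\|d\|^2,$$
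$$(e-d)^TH(e-d)=e^THe-d^T(A+\lambda I)d\le e^THe-(a+\lambda)\|d\|^2 .$$
The terms in $\|d\|^2$ cancel in $\phi$. By (3.2),

$$\phi(e-d)\le\phi(e)-(1-\gamma^2)\|He\|^2+o(\|e\|^2)\le(t_i^2+o(1))\,\phi(e). \tag{3.3}$$

*The Rayleigh–Ritz step.* Extend $\phi$ to matrices by summing over columns. Let $E=\Pi X_{\mathcal I}$, and let $\mathcal J$ be the complement of $\mathcal I$ in $\{1,\dots,s\}$. The new Ritz vectors with indices in $\mathcal I$ are $ZY$, where
$$Z^TAZ\,Y=Z^TZ\,Y\Theta',\qquad Y^TZ^TZ\,Y=I,\qquad \Theta'\to\lambda I .$$
For $j\in\mathcal J$ and $i\in\mathcal I$, the $(j,i)$ entries of $Z^TZ$ and $Z^TAZ$ are $d_j^Td_i$ and $d_j^TAd_i-d_j^Tr_i-r_j^Td_i$. Both are $O(\|E\|)$.

The rows in $\mathcal J$ therefore form a linear system for $Y_{\mathcal J}$ with right-hand side $O(\|E\|)$. Its operator tends to the invertible matrix $\operatorname{diag}(\lambda_j-\lambda)_{j\in\mathcal J}$. Hence $Y_{\mathcal J}=O(\|E\|)$ and $Y_{\mathcal I}^TY_{\mathcal I}\to I$. As $\Pi Z_{\mathcal J}\to0$, the new error is
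$$E'=\Pi Z_{\mathcal I}Y_{\mathcal I}+o(\|E\|).$$
Thus $\phi(E')\le(t_i^2+o(1))\phi(E)$, which proves (3.1).

*Sharpness.* Take $n=s+2$ and $\lambda_{s+2}=\lambda_{s+1}$, so that $\mathcal N$ is a plane. For $0\ne w\in\mathcal N$, the vector $d_i=(w^Tr_i/w^TAw)w$ satisfies $d_i^Tv_i=0$. The ratio $\|v_i\|/\|r_i\|$ equals $0$ at $w=d_i^*$ and $1$ at $w\perp r_i$, so some $w$ makes it $\gamma$.

With this choice all the inequalities leading to (3.3) are equalities up to the stated error terms, because $A=aI$ on the range of $\Pi$. Hence $\phi(E')=(t_i^2+o(1))\phi(E)$. If $f_s(\mathcal V_0)$ is small and every $\Pi x_{0,i}$ is nonzero, the errors never vanish and equality holds in (3.1). □

As $\rho_i\to1$, the worst-case number of steps per digit exceeds that of the exact method by the factor $1/(1-\gamma^2)$. For $\gamma=1/2$ this is $4/3$.

## 4. Expanding subspaces

**Algorithm 2.** Davidson-type trace minimization with a fixed tolerance.

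Choose a subspace $\mathcal V_0$ of dimension at least $s$. For $k=0,1,\dots$, do

1. Form $X_k,\Theta_k,R_k$ from $\mathcal V_k$.
2. Solve the $s$ systems (2.2), or the $s$ systems (2.3), to the accuracy (2.4).
3. Set $\mathcal V_{k+1}=\mathcal V_k+\operatorname{span}\{d_1,\dots,d_s\}$.

End for

With (2.2), this is Algorithm 4 of [16] with zero shifts, a fixed tolerance and no restart. Nothing is assumed about the inner solver beyond (2.4).

### 4.1. An upper bound

Fix $p\le s$ with $\delta_p>0$. We assume that $\mathcal V_0$, and hence every $\mathcal V_k$, satisfies

$$f_s(\mathcal V)\le\tfrac14\min\{\lambda_1,\ \delta_s,\ \delta_p\,g_s/g_p\}. \tag{4.1}$$

For $p=s$ this reads $f_s\le\frac14\min\{\lambda_1,\delta_s\}$. Some such condition is needed, since the algorithm is stationary at an invariant subspace with $f_s=\delta_s$. Note that (4.1) implies $f_p\le\delta_p/4$.

Let $Q$ be the $A$-orthogonal projector with null space $\mathcal V$, and put
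$$h_p(\mathcal V)=\|QU_p\|_A^2 .$$
The proof follows $f_p$ and $h_p$ together, and rests on three lemmas. The first relates the two quantities. The second bounds the decrease of the trace from below. The third shows what the stopping rule contributes. In the first two, $X,\Theta,R$ refer to the first $p$ Ritz pairs only.

**Lemma 4.1.** *Under (4.1), with $O=U_p^TBX$,*

$$-\operatorname{tr}(R^TU_pO)\ge\tfrac34f_p,\qquad h_p\le\tfrac{16}9\,f_p/g_p. \tag{4.2}$$

**Proof.** By Lemma 2.1, the eigenvalues of $O^TO$ and $OO^T$ lie in $[3/4,1]$. We have $R^TU_p=-O^TN-(\Theta-\lambda_pI)O^T$ and $\Theta-\lambda_pI=M-O^TNO$. Therefore
$$-\operatorname{tr}(R^TU_pO)=\operatorname{tr}(MO^TO)+\operatorname{tr}\big(N\,OO^T(I-OO^T)\big),$$
which is at least $\frac34f_p$ by (2.6).

Next write $E=[u_{p+1},\dots,u_s]O'+E'$, with the columns of $E'$ in the span of $u_{s+1},\dots,u_n$. By (2.6),
$$f_p\ge\delta_p\|O'\|_F^2+g_p\|E'\|_A^2 .$$
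Since $QX=0$, we have $QU_pO=-QE$. For $p=s$ this gives $h_s\le\frac43f_s/g_s$, which by (4.1) is at most $\delta_p/(3g_p)$. For general $p$, the Cauchy–Schwarz inequality then gives
$$\tfrac34h_p\le\big(\sqrt{h_s}\,\|O'\|_F+\|E'\|_A\big)^2\le\Big(\frac{h_s}{\delta_p}+\frac1{g_p}\Big)f_p\le\frac{4f_p}{3g_p}.\qquad\square$$

**Lemma 4.2.** *Let $f_p(\mathcal V)\le\lambda_1/4$, let $\mathcal V'\supseteq\mathcal V$ have the projector $Q'$, and put $W=(I-Q')A^{-1}R$. Then*
$$f_p(\mathcal V)-f_p(\mathcal V')\ge\tfrac34\|W\|_A^2 .$$

**Proof.** The columns of $W$ lie in $\mathcal V'$, and $v^TAW=v^TR$ for $v\in\mathcal V'$. Thus $X^TAW=0$ and $\Omega:=W^TAW=W^TR$. From $BX=(AX-R)\Theta^{-1}$ we obtain $X^TBW=-\Theta^{-1}\Omega$. The matrix

$$Z=(X-W)(\Theta+\Omega)^{-1}\Theta \tag{4.3}$$

therefore satisfies $X^TBZ=I$, and so $Z^TBZ\succeq I$. Moreover, $Z^TAZ=\Theta(\Theta+\Omega)^{-1}\Theta$.

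With $\Xi=\Theta^{-1/2}\Omega\Theta^{-1/2}$, (2.1) gives
$$\lambda_1/4\ \ge\ f_p(\mathcal V)-f_p(\mathcal V')\ \ge\ \operatorname{tr}\big(\Theta\,\Xi(I+\Xi)^{-1}\big).$$
As $\Theta\succeq\lambda_1I$, this forces $\|\Xi\|_2\le1/3$. The last trace is then at least $\frac34\operatorname{tr}(\Theta\Xi)=\frac34\operatorname{tr}\Omega$. □

**Lemma 4.3.** *Let $\mathcal V$ satisfy (4.1), and let $\mathcal V'$ result from one step of Algorithm 2. Then the vectors $y_i=A^{-1}r_i$ satisfy*
$$\|Q'y_i\|_A\le2\tau\,\|(I-Q')y_i\|_A,\qquad 1\le i\le s .$$

**Proof.** Put $\nu=\|Q'y_i\|_A$ and $\omega=\|(I-Q')y_i\|_A$. For system (2.3) we have $\nu^2\le\gamma^2(\nu^2+\omega^2)$, so $\nu\le\tau\omega$.

For system (2.2), apply Lemma 4.2 with all $s$ columns and with $\mathbb R^n$ as the larger space. Then $W=Y=[y_i]$, $\Omega=Y^TAY$ and $\|Y\|_A^2\le\lambda_1/3$. The matrix (4.3) has $X^TBZ=I$, and the columns of $AZ$ lie in the range of $BX$. Hence $Z=X-\Delta^*$ with $\Delta^*=[d_i^*]$, and
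$$Q'Y=Q'\Delta^*(I+\Theta^{-1}\Omega).$$
Each $d_j^*$ is an $A$-orthogonal projection of $y_j$, so $\|Q'd_j^*\|_A\le\gamma\|d_j^*\|_A\le\gamma\|y_j\|_A$. Consequently
$$\nu\le\gamma\|d_i^*\|_A+\gamma\|y_i\|_A\sum_j\frac{\|y_j\|_A^2}{\theta_j}\le\gamma\|d_i^*\|_A+\frac\gamma3(\omega+\nu).$$
On the other hand,
$$\omega^2=\max_{v\in\mathcal V'}(2v^Tr_i-v^TAv)\ge\|d_i^*\|_A^2-\|d_i-d_i^*\|_A^2\ge(1-\gamma^2)\|d_i^*\|_A^2 .$$
Together these give $\nu\le\frac43\tau\omega+\frac13\nu$. □

**Theorem 4.4.** *Let $0\le\gamma<1$, let $\mathcal V_0$ satisfy (4.1), and define $m$ by (1.3) with $g=g_p$. Then Algorithm 2 satisfies*
$$f_p(\mathcal V_{j+m})\le\tfrac12f_p(\mathcal V_j)\qquad\text{for every }j\ge0 .$$

**Proof.** We now use subscripts for the step, writing $f_k=f_p(\mathcal V_k)$, $h_k=h_p(\mathcal V_k)$ and $\eta_k=f_k-f_{k+1}$.

Let $Y$ consist of the first $p$ columns of $A^{-1}R_k$. Then $Q_kY=Y$, so
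$$Y=W+Q_{k+1}Y,\qquad W=(Q_k-Q_{k+1})Y .$$
Because the subspaces are nested, $Q_k-Q_{k+1}$ is an $A$-orthogonal projector, and $\|(Q_k-Q_{k+1})U_p\|_A^2=h_k-h_{k+1}$. The three lemmas give
$$\begin{aligned}\tfrac34f_k&\le|\operatorname{tr}(Y^TAU_pO)|\le\|W\|_A\sqrt{h_k-h_{k+1}}+\|Q_{k+1}Y\|_A\sqrt{h_k}\\&\le\sqrt{\tfrac43\eta_k}\,\Big(\sqrt{h_k-h_{k+1}}+\tfrac83\,\tau\sqrt{f_k/g}\Big).\end{aligned}$$
Multiply by $4/3$, and apply $c\sqrt{f_k}\le(f_k+c^2)/2$ to the last term. This yields
$$f_k\le3.1\sqrt{\eta_k(h_k-h_{k+1})}+17\,\tau^2\eta_k/g .$$
Sum over $j\le k<j+m$. By monotonicity, the Cauchy–Schwarz inequality and (4.2),
$$mf_{j+m}\le3.1\sqrt{f_jh_j}+\frac{17\tau^2}{g}f_j\le\Big(\frac{4.2}{\sqrt g}+\frac{17\tau^2}{g}\Big)f_j\le\frac m2f_j.\qquad\square$$

The algorithm may be restarted from the range of $X_k$ after every $m$ steps. This leaves $\theta_1,\dots,\theta_s$ unchanged, so each cycle still halves the error.

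### 4.2. A matching lower bound

**Theorem 4.5.** *Let $0<\gamma<1$, $0<g\le1/20$, and $s,\ell\ge1$. In each case below there are a pencil with $g_s=g$, starting subspaces of dimension $s$ with arbitrarily small $f_0>0$, and corrections satisfying (2.4), such that $f_k=f_s(\mathcal V_k)$ obeys the stated bound for all $k\le\ell$. Either inner system may be used.*

*(a) For every $\gamma$: $\ f_k\ge\frac13\,2^{-9k\sqrt g}f_0$.*

*(b) If $\tau^2\ge46\sqrt g$: $\ f_k\ge\frac13\,2^{-37kg/\tau^2}f_0$.*

**Proof.** It suffices to treat $s=1$, since the direct sum of $s$ copies gives the general case.

*The pencil.* Put $\mu=5g$ and $q=1-\sqrt\mu\ge1/2$. Let $e_0,\dots,e_{2\ell-1}$ be the coordinate vectors of $\mathbb R^{2\ell}$. Let $L$ be lower bidiagonal with diagonal $1$ and subdiagonal $-q$. Define
$$J=LL^T,\qquad K=\operatorname{diag}(\mu,J),\qquad A=I,\qquad B=\operatorname{diag}(1,\,I-K/5).$$
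The spectrum of $K$ lies in $[\mu,4]$ and contains $\mu$, so $\lambda_1=1$ and $1-\lambda_1/\lambda_2=g$. The leading $k\times k$ block of $J$ is $J_k=L_kL_k^T$, and $(L^{-1})_{ij}=q^{i-j}$ for $i\ge j$. Hence

$$(J_k^{-1}b)_{k-1}=\sum_{j<k}q^{k-1-j}b_j,\qquad 0\le(J_k^{-1})_{j0}\le\frac{q^j}{1-q^2}. \tag{4.4}$$

*Reduction to a linear problem.* Take a vector $y$ and nested subspaces $\mathcal D_k$ of dimension $k$ in $\mathbb R^{2\ell+1}$. Let $y_k$ minimize $\|\cdot\|_K$ on $y+\mathcal D_k$, so that $Ky_k\perp\mathcal D_k$. Suppose that

$$\operatorname{dist}(Ky_k,\mathcal D_{k+1})<\gamma\|Ky_k\|_2,\qquad k<\ell. \tag{4.5}$$

Let $\mathcal V_k$ be spanned by $(1,\varepsilon y)$ and $\{0\}\times\mathcal D_k$. As $\varepsilon\to0$, its smallest Ritz value is $\theta=1+O(\varepsilon^2)$. The Ritz vector is proportional to $(1,\varepsilon v)$, where $v\in y+\mathcal D_k$ and $(1-\theta)v+\theta Kv/5\perp\mathcal D_k$. Thus $v\to y_k$, and
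$$r_k=\tfrac\varepsilon5\big((0,Ky_k)+o(1)\big),\qquad f_k=\tfrac{\varepsilon^2}5\big(\|y_k\|_K^2+o(1)\big).$$
The exact solution of either inner system is $r_k+o(\varepsilon)$.

Choose $d=\frac\varepsilon5(0,\bar d)$, where $\bar d$ is the orthogonal projection of $Ky_k$ on $\mathcal D_{k+1}$. For (2.2), also subtract the $O(\varepsilon^2)$ multiple of the Ritz vector that puts $d$ in $\mathcal N$. By (4.5), $d$ satisfies (2.4) for small $\varepsilon$. Since $0\ne\bar d\perp\mathcal D_k$, it expands $\mathcal V_k$ to $\mathcal V_{k+1}$. It remains to choose $y$ and $\mathcal D_k$.

*Case (a).* Take $y=(0,J^{-1}e_0)$ and $\mathcal D_k=\operatorname{span}\{(0,e_j):j<k\}$. Then $Ky_k=q^k(0,e_k)$, so (4.5) holds. Also
$$\|y_k\|_K^2=\sum_{j=k}^{2\ell-1}q^{2j}\ge\tfrac12q^{2k}\|y\|_K^2 .$$
Since $q\ge4^{-\sqrt\mu}$ and $4\sqrt5<9$, the bound follows for small $\varepsilon$.

*Case (b).* Put
$$\zeta=\frac{9\sqrt\mu}{4\tau},\qquad\beta=\sqrt{1+\zeta^2},\qquad\alpha=\frac{\zeta q}{\beta-q},\qquad z_k=\sum_{j<k}\zeta\beta^je_j,$$
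$$y=(1,\ \mu\alpha J^{-1}e_0),\qquad\mathcal D_k=\operatorname{span}\{(\zeta\beta^j,e_j):j<k\}.$$
The hypothesis gives $\zeta^2\le\sqrt\mu/4\le\tau^2$, and so $\beta-1\le\sqrt\mu/8$. It follows that
$$1/\tau\le\alpha\le\zeta/\sqrt\mu,\qquad 1-q\beta\ge\tfrac78\sqrt\mu,\qquad1-q^2\ge\tfrac32\sqrt\mu .$$
We pad or truncate trailing zeros as needed. For $k\le l\le2\ell$, (4.4) gives

$$0\le\mu\alpha\,z_k^TJ_l^{-1}e_0\le\frac{\mu\alpha\zeta}{(1-q^2)(1-q\beta)}\le\frac14. \tag{4.6}$$

Write $y_k=(\xi,\ \mu\alpha J^{-1}e_0-c)$, where $c\in\mathbb R^k$ and $\xi=1-z_k^Tc$. Orthogonality of $Ky_k$ to $\mathcal D_k$ means $J_kc=\mu\alpha e_0+\mu\xi z_k$. Hence
$$\xi\,(1+\mu z_k^TJ_k^{-1}z_k)=1-\mu\alpha z_k^TJ_k^{-1}e_0,$$
and $0<\xi\le1$ by (4.6). As $J$ is tridiagonal, (4.4) gives
$$Ky_k=\mu\xi\,(1,-z_k)+\mu\alpha\big(q^k+\xi(\beta^k-q^k)\big)(0,e_k).$$

The vector $w_k=\beta^{-k}(1,-z_k)$ is the unit normal of $\mathcal D_k$ within the first $k+1$ coordinates. By the last formula, $Ky_k$ is a positive multiple of $w_k+\alpha_k(0,e_k)$ for some $\alpha_k\ge\alpha$. Since $w_{k+1}=(w_k-\zeta(0,e_k))/\beta$, the tangent of the angle between $Ky_k$ and $\mathcal D_{k+1}$ is
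$$\frac{|1-\zeta\alpha_k|}{\zeta+\alpha_k}<\max\{1/\alpha,\ \zeta\}\le\tau .$$
This is (4.5).

Finally, $w_k^Ty_k=w_k^Ty\ge\frac34\beta^{-k}$ by (4.6). Hence
$$\|y_k\|_K^2\ge\tfrac9{16}\mu\beta^{-2k},\qquad \|y\|_K^2\le\mu+\frac{\mu^2\alpha^2}{1-q^2}\le\tfrac76\mu .$$
Since $\beta^2\le e^{\zeta^2}\le2^{37g/\tau^2}$, the bound follows for small $\varepsilon$. □

When $\tau^2<46\sqrt g$, the quantity (1.3) is $O(g^{-1/2})$ and case (a) matches it. Otherwise case (b) does. The worst-case number of steps per digit is therefore of order $g^{-1/2}+\tau^2/g$, with absolute constants.

Theorem 4.5 shows what the stopping rule permits. We do not claim that CG with one fixed preconditioner produces these corrections.

## 5. Carrying the inner residual

In case (b) the solver neglects nearly the same direction $w_k$ at every step. This suggests keeping the unsolved part of each right-hand side and presenting it again.

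**Algorithm 3.** Davidson-type trace minimization with carried residuals.

Choose $\mathcal V_0$ and set $S_0=0$, $X_{-1}=0$. For $k=0,1,\dots$, do

1. Form $X_k,\Theta_k,R_k$ from $\mathcal V_k$.
2. Set $F_k=R_k+S_kT_k$, where $T_k=X_{k-1}^TBX_k$.
3. Find $\Delta_k$ such that $S_{k+1}=F_k-A\Delta_k$ satisfies $\|S_{k+1}\|_{A^{-1}}\le\gamma\|F_k\|_{A^{-1}}$.
4. Set $\mathcal V_{k+1}=\mathcal V_k+\operatorname{range}(\Delta_k)$.

End for

The condition in step 3 holds if each column of $A\Delta_k=F_k$ is solved to the accuracy (2.4). The matrix $T_k$ aligns the old columns with the new ones. No eigenvalue estimate is used.

**Theorem 5.1.** *Let $\gamma\le1/4$, $f_s(\mathcal V_0)\le\frac14\min\{\lambda_1,\delta_s\}$ and $m=\lceil16/\sqrt{g_s}\,\rceil$. Then Algorithm 3 satisfies*
$$f_s(\mathcal V_k)\le2^{-\lfloor k/m\rfloor}f_s(\mathcal V_0),\qquad k\ge0 .$$

**Proof.** Take $p=s$ and use the notation of the proof of Theorem 4.4. Put
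$$U=U_s,\qquad O_k=U^TBX_k,\qquad a_k=\|R_k\|_{A^{-1}},\qquad b_k=\|S_k\|_{A^{-1}}.$$

*The carried residual stays small.* As $\|T_k\|_2\le1$, we have $b_{k+1}\le(a_k+b_k)/4$. Also $R_k-A\Delta_k=S_{k+1}-S_kT_k$, so $\|Q_{k+1}A^{-1}R_k\|_A\le b_k+b_{k+1}$. With Lemma 4.2,
$$a_k^2\le\tfrac43\eta_k+2b_k^2+2b_{k+1}^2,\qquad16b_{k+1}^2\le(a_k+b_k)^2\le\tfrac43a_k^2+4b_k^2 .$$
These imply $a_k^2\le\frac85\eta_k+3b_k^2$, and then
$$(a_k+b_k)^2\le\tfrac{32}{15}\eta_k+8b_k^2,\qquad b_{k+1}^2\le\tfrac2{15}\eta_k+\tfrac12b_k^2 .$$
Thus $\Phi_k=f_k+4b_k^2$ is nonincreasing, and

$$\sum_{k\ge j}b_k^2\le2b_j^2+\tfrac4{15}f_j\le\tfrac12\Phi_j,\qquad\sum_{k\ge j}(a_k+b_k)^2\le\tfrac{64}{15}\Phi_j. \tag{5.1}$$

*The alignment error is square summable.* Put $\kappa_k=\|O_{k-1}-O_kT_k^T\|_2$, so that $\kappa_0=0$. For $k\ge1$ let $\Pi_k=I-X_kX_k^TB$. Then
$$O_{k-1}-O_kT_k^T=(\Pi_kU)^TB(\Pi_kX_{k-1}).$$
Lemma 2.1 gives $\|\Pi_kU\|_B^2=s-\|O_k\|_F^2\le1/4$.

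Now apply the same lemma to $X_{k-1}$ and the pencil restricted to $\mathcal V_k$. The gap after its $s$th eigenvalue is at least $\lambda_{s+1}-\theta_{k,s}\ge\frac34\delta_s$, so
$$\|\Pi_kX_{k-1}\|_B^2\le\frac{4\eta_{k-1}}{3\delta_s}.$$
(If $\dim\mathcal V_k=s$, the left-hand side is zero.) Therefore

$$\sum_k\kappa_k^2\le\frac{f_0}{3\delta_s}\le\frac1{12}. \tag{5.2}$$

*The inner errors telescope.* Let $c_k=\operatorname{tr}(S_k^TQ_kUO_{k-1})$. Then $|c_k|\le b_k\sqrt{h_k}\le\frac12\sqrt{\Phi_kh_k}$. Since $R_k^TQ_k=R_k^T$ and $F_k^TQ_{k+1}=S_{k+1}^TQ_{k+1}$,
$$-\operatorname{tr}(R_k^TUO_k)=-\operatorname{tr}\big(F_k^T(Q_k-Q_{k+1})UO_k\big)-c_{k+1}+\operatorname{tr}(S_k^TQ_kUO_kT_k^T).$$
By Lemma 4.1,
$$\tfrac34f_k\le(a_k+b_k)\sqrt{h_k-h_{k+1}}+c_k-c_{k+1}+b_k\kappa_k\sqrt{h_k}.$$
Sum over $j\le k<j+m$, and use (5.1), (5.2) and (4.2):
$$\tfrac34\sum f_k\le\Big(\sqrt{\tfrac{64}{15}}+1+\sqrt{\tfrac1{24}}\Big)\sqrt{\Phi_jh_j}\le\frac{4.4}{\sqrt{g_s}}\,\Phi_j .$$
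With (5.1) again,
$$m\,\Phi_{j+m}\le\sum\Phi_k\le\Big(\frac6{\sqrt{g_s}}+2\Big)\Phi_j\le\frac m2\,\Phi_j .$$
The result follows because $\Phi_0=f_0$ and $f_k\le\Phi_k$. □

A solver that guarantees only some $\gamma\in(1/4,1)$ can be applied $\lceil\ln4/\ln(1/\gamma)\rceil$ times, each time to its own residual. Hence, for every $\gamma<1$, $O\big((1-\gamma)^{-1}g_s^{-1/2}\big)$ calls per column and per digit suffice.

## 6. Residual tests and interior eigenvalues

The energy error in (2.4) has to be estimated in practice. If $B^{-1}$ is cheap to apply, as in the standard problem, harmonic Ritz extraction replaces it by a computable residual norm. It also permits a shift inside the spectrum.

Let $\sigma$ be real and not an eigenvalue, and put $C=A-\sigma B$. Arrange the numbers $1/(\lambda_j-\sigma)$ as $\mu_1\ge\dots\ge\mu_n$, and choose $c>-\mu_n$. The matrices
$$\hat A=CB^{-1}C,\qquad\hat B=C+c\hat A$$
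are positive definite. The pencil $(\hat A,\hat B)$ has the eigenvectors of (1.1) and the eigenvalues $1/(\mu_j+c)$.

Let $(\vartheta_i,x_i)$ be the Ritz pairs of $(C,\hat A)$ with the $s$ largest Ritz values. The $x_i$ are harmonic Ritz vectors of (1.1) for the target $\sigma$. Put $\tilde r_i=\vartheta_iCx_i-Bx_i$.

**Corollary 6.1.** *Suppose that at each step the subspace is expanded by any vectors $d_1,\dots,d_s$ with*

$$\|\tilde r_i-Cd_i\|_{B^{-1}}\le\gamma\|\tilde r_i\|_{B^{-1}}. \tag{6.1}$$

*If $(\hat A,\hat B)$ and $\mathcal V_0$ satisfy the hypotheses of Theorem 4.4, then $\sum_{i\le p}[(\vartheta_i+c)^{-1}-(\mu_i+c)^{-1}]$ is halved every $m$ steps, where $m$ is given by (1.3) with*
$$g=\frac{\mu_p-\mu_{s+1}}{\mu_p+c}.$$
*The order of this bound cannot be improved in general.*

**Proof.** The Ritz values of $(\hat A,\hat B)$ are $\hat\theta_i=1/(\vartheta_i+c)$, and its residuals are $\hat r_i=\hat\theta_iCB^{-1}\tilde r_i$. For every vector $v$ we have $\|CB^{-1}v\|_{\hat A^{-1}}=\|v\|_{B^{-1}}$. So (6.1) says exactly that $\hat\theta_id_i$ satisfies (2.4) for the system $\hat Ad=\hat r_i$, and Theorem 4.4 applies.

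Conversely, every positive definite pair $(\hat A,\hat B)$ arises in this way, from $A=\hat B$, $B=\hat B\hat A^{-1}\hat B$ and $\sigma=c=0$. Hence Theorem 4.5 applies as well. □

Corollary 6.1 covers the harmonic shift-and-invert residual Arnoldi method (compare [6]) for symmetric problems, with the residual formed from the harmonic Ritz value and with any inner solver. Algorithm 3 can be applied to $(\hat A,\hat B)$ in the same way. All its right-hand sides then have the left factor $CB^{-1}$, and cancelling this factor turns step 3 into a residual test for systems with the matrix $C$.

## 7. Conclusions

For a fixed shift and under the stated starting conditions, the inner accuracy that trace minimization needs depends on what the outer iteration retains. The basic algorithm tolerates any $\gamma<1$, at the exact worst-case price (1.2). With expanding subspaces, a tolerance of order $g^{1/4}$ is sufficient for the order of the Lanczos rate, and in the worst case it is necessary. If the inner residual is also carried forward, the tolerance $1/4$ is enough for every gap.

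These results count outer steps in exact arithmetic. They do not cover the dynamic shifts of [16], or the initial phase before the starting conditions hold. It also remains open whether CG with a fixed preconditioner can realize the slow convergence of Theorem 4.5(b).
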